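# THE COST OF LEAVE-PAIR-OUT CROSS-VALIDATION FOR RANKING RLS ON PREFERENCE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how the cost of leave-pair-out cross-validation (LPOCV) for RankRLS depends on the preference graph, which specifies the pairs of the $m$ training examples that are compared in training. For the complete graph, exact LPOCV is known to cost no more than one training. For general graphs, the $O(m^5)$ cost of retraining has, to our knowledge, not been improved.

We give an exact algorithm that uses $O(m^3+\Delta^2m)$ arithmetic operations, where $\Delta$ is the length of a shortest path through the columns of the adjacency matrix in Hamming distance. This is the cost of one training for ranking with queries, ties, margins or censored times, and for all graphs with $O(m)$ edges. For every weighted graph, we compute all hold-out predictions to $t$ bits in $\tilde O(m^4t)$ bit operations.

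We also show that the hold-out predictions of RankRLS can evaluate any linear circuit whose gates are switched by the two held-out examples. Consequently, a polynomial improvement on $m^4t$, or on retraining in the exact bit model, would beat exhaustive search for 5-cliques. A hereditary class of graphs faces this obstacle if its VC-dimension is infinite, and admits a polynomial speed-up of exact LPOCV otherwise.

## 1. INTRODUCTION

Pairwise ranking methods learn a scoring function from comparisons between training examples. Often only some comparisons are meaningful. Documents are compared within a query, tied examples may be left uncompared, and two patients in a survival study are comparable only if the earlier of their times is uncensored. The selected pairs form a preference graph. RankRLS [Pahikkala et al., 2007, Pahikkala et al., 2009] accepts any such graph and is trained in $O(m^3)$ time.

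In LPOCV, each pair of examples is ranked by a model trained on the remaining ones. An approximate shortcut was given by [Cortes et al., 2007]. An exact one, taking constant time per pair after $O(m^3)$ preprocessing, was given by [Pahikkala et al., 2008], who restricted attention to the complete graph for simplicity. Shortcuts for holding out entire queries are also available [Pahikkala et al., 2009]. We know of no result for holding out pairs from a general graph, beyond retraining and the usual low-rank update. Both take $O(m^5)$ time on dense graphs.

We ask which preference graphs admit a shortcut, and how much can be saved. The cost of one training suffices for all the graphs just mentioned. For arbitrary graphs, a factor of about $m$ can be saved at logarithmic precision, and each further bit costs about $m^4$ operations. We prove reductions from clique detection that match this trade-off, up to and including exact computation. Thus, restricting the graph changes the nature of the problem.

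Our algorithms use known tools from matrix computation and graph sparsification, which we credit where they appear. The main new ingredient is an exact simulation of circuits by RankRLS with small integer features.

## 2. PRELIMINARIES

Let $X=(x_1,\dots,x_m)$ be the inputs, $Y=(y_1,\dots,y_m)^{\mathrm T}$ the real labels, and $\lambda>0$ the regularization parameter. The kernel matrix $K$ is positive semidefinite and may be singular. We write $e_k$ for the unit vectors and $\preceq$ for the positive semidefinite order.

A preference graph is given by a symmetric nonnegative $m\times m$-matrix $W$ with zero diagonal. Its columns are $w_1,\dots,w_m$, and its Laplacian is $L=\operatorname{diag}(W\vec1)-W$. The graph is unweighted if the entries of $W$ are 0 or 1.

An unweighted graph is *bipartite*, *split* or *co-bipartite* if its vertices can be divided into two independent sets, an independent set and a clique, or two cliques, respectively. A class of graphs is *hereditary* if it is closed under deleting vertices. Its *VC-dimension* is the supremum of the sizes of vertex sets $S$, over its graphs, such that every subset of $S$ is the intersection of $S$ with a closed neighborhood.

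We measure time in two ways. *Arithmetic operations* act on real numbers at unit cost, as in [Pahikkala et al., 2008]. When counting *bit operations*, we assume that $\lambda$ and the entries of $K$, $W$ and $Y$ are integers of absolute value $m^{O(1)}$. Fixed-point data with $O(\log m)$ bits can be scaled to this form. The notation $\tilde O$ hides polylogarithmic factors, and our randomized algorithms succeed with probability $1-O(1/m)$. Matrices are multiplied by the ordinary cubic method unless we say otherwise.

## 3. RANKRLS

With a preference graph, RankRLS minimizes

$$\sum_{i<j}W_{ij}\big((y_i-y_j)-(f(x_i)-f(x_j))\big)^2+\lambda\|f\|^2 \tag{1}$$

over the reproducing kernel Hilbert space. To hold out an index set $U$, it is enough to delete the edges that meet $U$. Let $L_U$ be the resulting $m\times m$ Laplacian and $f_{\overline U}$ the resulting minimizer. We define

$$T_U=KL_U+\lambda I,\qquad Q_U=T_U^{-1}K,\qquad r_U=\lambda T_U^{-1}Y.$$

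The eigenvalues of $KL_U$ are nonnegative, so $T_U$ is invertible. Writing $K=\Phi\Phi^{\mathrm T}$ gives $Q_U=\Phi(\Phi^{\mathrm T}L_U\Phi+\lambda I)^{-1}\Phi^{\mathrm T}$. Hence

$$0\preceq Q_U\preceq K/\lambda,\qquad L_U^{1/2}Q_UL_U^{1/2}\preceq I,\qquad \lambda T_U^{-1}=I-Q_UL_U, \tag{2}$$

and the normal equations give

$$f_{\overline U}(X)=Q_UL_UY=Y-r_U.$$

For $U=\{i,j\}$, subtracting the edges at $i$ and at $j$ yields

$$L_U=L-\operatorname{diag}(w_i+w_j)+\sum_{k\in U}\big(e_kw_k^{\mathrm T}+w_ke_k^{\mathrm T}-L_{kk}e_ke_k^{\mathrm T}\big)+W_{ij}(e_i-e_j)(e_i-e_j)^{\mathrm T}. \tag{3}$$

In the complete graph, $\operatorname{diag}(w_i+w_j)$ differs from $2I$ in only two entries. One matrix inversion then serves all pairs, which is the basis of the algorithm of [Pahikkala et al., 2008]. In a general graph, the diagonal terms of two pairs can differ by a matrix of rank close to $m$.

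## 4. LEAVE-PAIR-OUT CROSS-VALIDATION

By LPOCV we mean computing $f_{\overline U}(x_i)$ and $f_{\overline U}(x_j)$ for every pair $U=\{i,j\}$. Computing them *to $t$ bits* means with error at most $2^{-t}$. The *LPOCV ranking error* of an unweighted graph is the number of edges $U=\{i,j\}$ with $y_i>y_j$ and $f_{\overline U}(x_i)\le f_{\overline U}(x_j)$.

In the bit model, exact predictions are reduced fractions, which have $O(m\log m)$ bits by Cramer's rule. Retraining with the method of [Dixon, 1982] finds them in $\tilde O(m^3)$ bit operations per pair. Retraining therefore has exponent 5 in both models.

First, we consider structured graphs. Let $d_H$ denote the number of positions at which two vectors differ, and let

$$\Delta=\min\sum_{i=1}^{m-1}d_H(w_i,w_{i+1}),$$

where the minimum is over all orderings of the examples. All proofs are given in the appendix.

**Theorem 1.** *For every weighted preference graph, exact LPOCV can be performed deterministically in $O(m^3+\Delta^2m)$ arithmetic operations. An optimal ordering need not be known.* □

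For a fixed ordering, the sum defining $\Delta$ counts the changes of value along the rows of $W$. Hence $\Delta=O(m)$, and LPOCV costs $O(m^3)$, in each of the following cases.

- The edges are the pairs with different labels, as in AUC maximization and ordinal ranking. Sort by label.
- The edges are the pairs within a query whose absolute label difference lies in a given interval. Sort by query and then by label.
- The edges are the comparable pairs of right-censored data. Sort by censoring status and then by time.
- The graph has $O(m)$ edges with arbitrary weights.

The proof updates submatrices of an inverse recursively, as [Harvey, 2009] does for matchings. Divide and conquer was used for cross-validation by [Joulani et al., 2015], and spanning trees in Hamming distance were used for matrix products by [Björklund and Lingas, 2001].

Next, we turn to arbitrary graphs, for which $\Delta$ can be of order $m^2$.

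**Theorem 2.** *For every weighted preference graph and every integer $t\ge1$, a randomized algorithm performs LPOCV to $t$ bits in $\tilde O(m^4t)$ bit operations. The work consists of $O(t\log m)$ products of an $m\times m$-matrix with an $m\times m^2$-matrix, with entries of $O(\log m)$ bits, and $\tilde O(m^3t)$ other operations.* □

The algorithm preconditions all hold-out problems with one sparse graph that approximates the given graph after any two vertices are deleted. Such sparsifiers were introduced by [Zhu et al., 2019]. We include a short construction based on the sampling idea of [Dinitz and Krauthgamer, 2011].

To explain these exponents, we describe what the hold-out predictions are able to compute. A *switched circuit* has gates $1,\dots,s$ and a strictly lower triangular integer matrix $C$ with entries in $[-2,2]$. The entry $C_{kl}$ is the weight of the arc from gate $l$ to gate $k$. Each gate has a switch $\sigma_k(i,j)\in\{0,1\}$ that depends only on $i$ or only on $j$, where $1\le i,j\le n\le s$. With $D_{ij}=\operatorname{diag}(\sigma_1(i,j),\dots,\sigma_s(i,j))$, the value of the circuit is the polynomial

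$$P_{ij}(\eta)=e_s^{\mathrm T}(I-\eta D_{ij}C)^{-1}e_1 .$$

This is the sum, over paths from gate 1 to gate $s$ that enter only switched-on gates, of the product of the arc weights times $\eta^{\text{length}}$.

**Theorem 3.** *Let a switched circuit with sufficiently many gates $s$ be given, and let $N=s^{20}$. In $\tilde O(s^3)$ bit operations, one can construct a RankRLS problem with the following properties.*

1. *It has $m=\Theta(s\log^2s)$ examples, labels in $\{-1,0,1\}$, and the linear kernel. The features and $\lambda$ are integers of absolute value $s^{O(1)}$.*
2. *Its graph is unweighted and, as desired, bipartite, split or co-bipartite.*
3. *It contains examples $u_1,\dots,u_n,v_1,\dots,v_n$ such that every $U=\{u_i,v_j\}$ is an edge and*

$$f_{\overline U}(x_{u_i})=\frac{P_{ij}(1/N)}{4N^3},\qquad f_{\overline U}(x_{v_j})=0. \tag{4}$$

□

A circuit of constant depth counts the edges among the common neighbors of two vertices of an arbitrary graph. A deeper circuit places a count of the triangles among them in one digit of the prediction. This gives the following reductions.

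**Theorem 4.** *Let $0<\delta\le1$ and $0<\gamma\le1$.*

*(a) If the LPOCV ranking error can be computed for bipartite graphs in $O(m^{4-\delta})$ bit operations, then 4-cliques in $n$-vertex graphs can be detected in $\tilde O(n^{4-\delta})$ bit operations. The same conclusion holds if LPOCV can be performed to $\lceil c\log m\rceil$ bits in that time, where $c$ is a sufficiently large absolute constant.*

*(b) Suppose that, for bipartite, for split or for co-bipartite graphs, LPOCV can be performed either to $t=\lceil m^\gamma\rceil$ bits in $O(m^{4-\delta}t)$ bit operations, or exactly in $O(m^{5-\delta})$ bit operations. Then 5-cliques can be detected in $\tilde O(n^{5-\delta})$ bit operations.* □

Part (b) accounts for both the factor $m^4$ and the linear dependence on $t$ in Theorem 2. Expressing path sums by a triangular inverse and packing coefficients into digits are classical devices. The closest earlier reductions we know are those of [Musco et al., 2018], from triangle detection to accurate computation of spectral sums.

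Finally, we divide the hereditary classes into those that face this obstacle and those that avoid it.

**Theorem 5.** *Let $\mathcal G$ be a hereditary class of unweighted graphs.*

*(a) If its VC-dimension is at most a fixed $d\ge2$, then exact LPOCV on $\mathcal G$ takes $O(m^{5-2/d})$ arithmetic operations. A randomized algorithm performs it in $\tilde O(m^{5-1/(d+1)})$ bit operations.*

*(b) If its VC-dimension is infinite and $0<\delta\le1$, then exact LPOCV on $\mathcal G$ in $O(m^{5-\delta})$ bit operations implies 5-clique detection in $\tilde O(n^{5-\delta})$ bit operations.* □

## 5. DISCUSSION AND CONCLUSION

We have shown that exact LPOCV at the cost of one training extends from the complete graph to the common structured and sparse preference graphs. For arbitrary graphs, we obtain $\tilde O(m^4)$ operations per bit of accuracy, which rises to the cost of retraining at exact precision.

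Theorems 4 and 5(b) are reductions, and they do not give unconditional lower bounds. Exhaustive clique search can be beaten by algebraic methods, and the algebraic form of the clique hypothesis has recently been refuted (see [arXiv:2612.27091] and also [Jabal Ameli et al., 2026]). Such methods help LPOCV as well. With matrix multiplication exponent $\omega$, Theorem 2 costs $m^{1+\omega+o(1)}$ at logarithmic precision, against $m^{2+\omega+o(1)}$ for retraining.

The clique algorithms informally called combinatorial save only subpolynomial factors [Cui et al., 2026], and this has been conjectured to be unavoidable (see [Abboud et al., 2024]). Under that conjecture, and among such algorithms, Theorem 2 is optimal in the ranges of Theorem 4. Likewise, exact retraining can then be beaten polynomially on a hereditary class if and only if its VC-dimension is finite. None of our theorems assumes the conjecture.

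Two questions remain open. The constant $c$ in Theorem 4(a) is large, and we do not know the accuracy at which the hardness begins. We also do not know whether exact LPOCV for all graphs can be performed in $O(m^{5-\delta})$ unit-cost arithmetic operations without fast matrix multiplication.

## 6. REFERENCES

[Abboud et al., 2024] Abboud, A., Fischer, N., and Shechter, Y. (2024). Faster combinatorial $k$-clique algorithms. arXiv:2401.13502.

[arXiv:2612.27091] Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations (2026). Preprint.

[Björklund and Lingas, 2001] Björklund, A. and Lingas, A. (2001). Fast Boolean matrix multiplication for highly clustered data. In *Proceedings of WADS*.

[Bousquet et al., 2015] Bousquet, N., Lagoutte, A., Li, Z., Parreau, A., and Thomassé, S. (2015). Identifying codes in hereditary classes of graphs and VC-dimension. *SIAM Journal on Discrete Mathematics*, 29. arXiv:1407.5833.

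[Chazelle and Welzl, 1989] Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4:467–489.

[Cohen et al., 2015] Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. In *Proceedings of ITCS*. arXiv:1408.5099.

[Cortes et al., 2007] Cortes, C., Mohri, M., and Rastogi, A. (2007). An alternative ranking problem for search engines. In *Proceedings of the 6th Workshop on Experimental Algorithms*.

[Cui et al., 2026] Cui, P., Liu, Y., and Woodruff, D. P. (2026). Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time. arXiv:2611.06717.

[Dinitz and Krauthgamer, 2011] Dinitz, M. and Krauthgamer, R. (2011). Fault-tolerant spanners: better and simpler. In *Proceedings of PODC*.

[Dixon, 1982] Dixon, J. D. (1982). Exact solution of linear equations using $p$-adic expansions. *Numerische Mathematik*, 40:137–141.

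[Harvey, 2009] Harvey, N. J. A. (2009). Algebraic algorithms for matching and matroid problems. *SIAM Journal on Computing*, 39(2):679–702.

[Haussler, 1995] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232.

[Jabal Ameli et al., 2026] Jabal Ameli, A., Mohrin, N., and Nederlof, J. (2026). Counting 6-cliques in $O(n^{5.97})$ time and $O(\log n)$ space. arXiv:2611.24750.

[Joulani et al., 2015] Joulani, P., György, A., and Szepesvári, C. (2015). Fast cross-validation for incremental learning. In *Proceedings of IJCAI*.

[Musco et al., 2018] Musco, C., Netrapalli, P., Sidford, A., Ubaru, S., and Woodruff, D. P. (2018). Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. In *Proceedings of ITCS*.

[Pahikkala et al., 2007] Pahikkala, T., Tsivtsivadze, E., Airola, A., Boberg, J., and Salakoski, T. (2007). Learning to rank with pairwise regularized least-squares. In *SIGIR 2007 Workshop on Learning to Rank for Information Retrieval*, pages 27–33.

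[Pahikkala et al., 2008] Pahikkala, T., Airola, A., Boberg, J., and Salakoski, T. (2008). Exact and efficient leave-pair-out cross-validation for ranking RLS. In *Proceedings of AKRR'08*.

[Pahikkala et al., 2009] Pahikkala, T., Tsivtsivadze, E., Airola, A., Järvinen, J., and Boberg, J. (2009). An efficient algorithm for learning to rank from preference graphs. *Machine Learning*, 75(1):129–165.

[Spielman and Srivastava, 2011] Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6):1913–1926.

[Wan, 2006] Wan, Z. (2006). An algorithm to solve integer linear systems exactly using numerical methods. *Journal of Symbolic Computation*, 41(6):621–632.

[Zhu et al., 2019] Zhu, C. J., Storandt, S., Lam, K.-Y., Han, S., and Bi, J. (2019). Improved dynamic graph learning through fault-tolerant sparsification. In *Proceedings of ICML*, pages 7624–7633.

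## Appendix

We begin with three lemmas. The first moves from one held-out pair to another.

**Lemma 1.** *Let $U=\{i,j\}$ and $V=\{i',j'\}$ be pairs. Let the columns of a matrix $F$ include $e_k$ and $w_k$ for $k\in U\cup V$, and also $e_k$ for every position $k$ at which $w_i,w_{i'}$ or $w_j,w_{j'}$ differ. Then $L_U-L_V=FHF^{\mathrm T}$ for an explicit matrix $H$ that is diagonal apart from $O(1)$ entries. With $\Gamma_U=F^{\mathrm T}Q_UF$ and $\Gamma_V=F^{\mathrm T}Q_VF$, we have*

$$(I+\Gamma_VH)\,\Gamma_U=\Gamma_V,\qquad (I+\Gamma_VH)\,F^{\mathrm T}r_U=F^{\mathrm T}r_V, \tag{5}$$

*and $\det(I+\Gamma_VH)=\det T_U/\det T_V\ne0$.*

*Proof.* The matrix $H$ is read from (3). We have $T_U=T_V(I+Q_VFHF^{\mathrm T})$, so the matrix in parentheses maps $Q_U$ to $Q_V$ and $r_U$ to $r_V$. This gives (5). The last claim follows from $\det(I+AB)=\det(I+BA)$. □

The *leverage* of an edge is $\tau_{kl}=W_{kl}(e_k-e_l)^{\mathrm T}L^+(e_k-e_l)$, where $L^+$ is the pseudoinverse. The leverages sum to $\operatorname{rank}L\le m$, and deleting other edges cannot decrease the leverage of an edge. The following form of the sampling theorem of [Spielman and Srivastava, 2011] is a case of [Cohen et al., 2015, Lemma 4].

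**Lemma 2.** *There is a constant $c_0$ with the following property. Retain each edge independently with probability $p_{kl}\ge\min\{1,c_0\tau_{kl}\log m\}$, and divide its weight by $p_{kl}$. With probability at least $1-m^{-3}$, the new Laplacian $L'$ satisfies $\frac23L\preceq L'\preceq\frac43L$.*

The third lemma lets us correct a quadratic form exactly, using few examples with small integer features.

**Lemma 3.** *Let $\beta\ge6s$ and $c\ge3\beta^4$ be integers. Let $M$ be a symmetric integer $s\times s$-matrix with entries of absolute value at most $\beta^3/2$. Then $cI+M$ is a sum of $O(s\log c)$ matrices $\psi\psi^{\mathrm T}$ with $\psi\in\mathbb Z^s$, which can be found in $s^3(\log c)^{O(1)}$ bit operations.*

*Proof.* We build upper triangular integer matrices $R_0,R_1,R_2$. The diagonal entries of $R_a$ equal $\beta^a$, and its other entries have absolute value less than $\beta$. For $k<l$, the entry $(k,l)$ of $\sum_aR_a^{\mathrm T}R_a$ equals $M_{kl}$ exactly when

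$$\sum_{a=0}^2\beta^a(R_a)_{kl}=M_{kl}-\sum_{a=0}^2\sum_{h<k}(R_a)_{hk}(R_a)_{hl}.$$

The right side involves only earlier rows, and its absolute value is less than $\beta^3/2+3s\beta^2\le\beta^3$. Proceeding row by row, we take its three base-$\beta$ digits, with its sign, as the entries $(R_a)_{kl}$.

The diagonal entries of $\sum_aR_a^{\mathrm T}R_a$ are at most $1+\beta^2+\beta^4+\beta^3/2$. Therefore $cI+M-\sum_aR_a^{\mathrm T}R_a$ is diagonal, with integer entries in $[0,2c]$. Each entry is a sum of $O(\log c)$ squares, since a power of two is a square or twice a square. The required vectors are the rows of the $R_a$ and the corresponding multiples of unit vectors. □

**Proof of Theorem 1** In $O(m^3)$ operations, we compute all distances $d_H(w_i,w_j)$ and a minimum spanning tree for them. The tree has weight at most $\Delta$. Numbering the examples in depth-first order gives $\sum_id_H(w_i,w_{i+1})\le2\Delta$ by the triangle inequality. Put

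$$\pi_1=0,\qquad \pi_{i+1}=\pi_i+2+d_H(w_i,w_{i+1}),\qquad \Lambda=2m+2\Delta>\pi_m .$$

For $0\le\ell\le\lceil\log_2m\rceil$, a *block* of level $\ell$ is a maximal set of indices with the same value of $\lfloor\pi_i/2^\ell\rfloor$. There are $O(\Lambda/2^\ell)$ such blocks. To a block $\{a,\dots,b\}$ we assign the columns $e_i,w_i$ for $a\le i\le b$, and the columns $e_k$ for the positions at which two consecutive vectors among $w_a,\dots,w_b$ differ. Their number is at most $\pi_b-\pi_a+2\le2^\ell+1$.

A *cell* consists of two blocks of the same level, possibly equal, from which two distinct indices can be chosen, one from each block. We fix such a pair $V$ for each cell. With $F$ formed from the columns of the two blocks, we compute $F^{\mathrm T}Q_VF$ and $F^{\mathrm T}r_V$.

At the top level this is done directly, in $O(m^3)$ operations per cell. Any other cell lies in a parent cell one level higher, whose columns include its own. The parent's columns satisfy the hypothesis of Lemma 1 for the two chosen pairs. We solve (5) and discard the unneeded rows and columns.

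A cell of level $\ell$ thus costs $O(8^\ell)$, and the whole level costs $O(\Lambda^22^\ell)$. The sum over the levels is $O(\Lambda^2m)=O(m^3+\Delta^2m)$. The blocks of level 0 are singletons, so each pair $U$ has its own cell there. The vector $F^{\mathrm T}r_U$ of that cell contains the two required entries of $r_U$. □

**Proof of Theorem 2** Call a matrix *tame* if both it and its inverse have norm $m^{O(1)}$. A tame matrix of order $k=O(m)$ can be inverted to any prescribed accuracy $m^{-O(1)}$ in $\tilde O(k^3)$ bit operations, for example by Newton's iteration. By (2), every $T_U$ is tame. All matrices inverted below are tame and all others have polynomial norm, so $O(\log m)$ bits of working precision suffice for each product and inversion.

*The sparse graph.* Draw $\lceil80\ln m\rceil$ independent uniform subsets of the vertices. For a given edge and a disjoint pair $U$, the probability that no subset contains the edge and avoids $U$ is at most $(15/16)^{80\ln m}\le m^{-5}$. We may therefore assume that a suitable subset exists for every such edge and pair.

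Let $\hat\tau_{kl}$ be the sum of the leverages of the edge $\{k,l\}$ in those induced subgraphs that contain it. Then $\sum\hat\tau_{kl}=O(m\log m)$. By monotonicity, $\hat\tau_{kl}$ bounds the leverage of the edge after any disjoint pair is deleted. A Laplacian with polynomially bounded integer weights becomes tame when one row and column per component are removed. Hence upper estimates of all $\hat\tau_{kl}+1/m$, within a factor of two, cost $\tilde O(m^3)$ bit operations.

Multiply these estimates by $c_0\log m$, round up to powers of two, and cap at 1. Sample the edges with these probabilities as in Lemma 2. The new weights are polynomially bounded integers. We mark the matrices of the new graph with primes. Applying Lemma 2 for each $U$ and a Chernoff bound to the number of edges, we obtain with probability $1-O(1/m)$ a graph with $\tilde O(m)$ edges such that

$$-\tfrac12L'_U\preceq L'_U-L_U\preceq\tfrac12L'_U\quad\text{for all pairs }U. \tag{6}$$

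*The preconditioners.* Write $L'_U=L'-B\Omega B^{\mathrm T}$. Here the columns of $B$ are the vectors $e_k-e_l$ of the retained edges that meet $U$, and the diagonal matrix $\Omega$ contains their weights. Let $T'=T'_\emptyset$ and $Q'=Q'_\emptyset$. The Sherman-Morrison-Woodbury formula gives

$$(T'_U)^{-1}=(I+Q'B\,\Sigma_U^{-1}B^{\mathrm T})(T')^{-1},\qquad \Sigma_U=\Omega^{-1}-B^{\mathrm T}Q'B. \tag{7}$$

From $Q'_U=Q'+Q'B\Omega B^{\mathrm T}Q'_U$, one checks that $\Sigma_U^{-1}=\Omega+\Omega B^{\mathrm T}Q'_UB\Omega$. By (2), $\Sigma_U$ is therefore positive definite and tame. So are its principal submatrices and their Schur complements.

Let $d_i$ be the number of retained edges at $i$, so that $d_i\le m$ and $\sum_i d_i=\tilde O(m)$. The block of $\Sigma_{\{i,j\}}$ indexed by the edges at $i$ does not depend on $j$. We invert these blocks once, at cost $\tilde O(\sum_id_i^3)=\tilde O(m^3)$. If $d_i\ge d_j$, the block inverse formula then gives $\Sigma_{\{i,j\}}^{-1}$ at cost $\tilde O(d_i^2(d_j+1))$. These costs also sum to $\tilde O(m^3)$.

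Suppose now that one vector is given for each pair $U$. By (7), applying every $(T'_U)^{-1}$ to its vector takes two of the rectangular products in the theorem and $\tilde O(m^3)$ other operations. By (3), the same is true of applying every $T_U$.

*The iteration.* To solve $T_Uz=b$, start from zero and repeat $z\leftarrow z+(T'_U)^{-1}(b-T_Uz)$. Each step multiplies the error by $E=Q'_U(L'_U-L_U)$. Put $S=(L'_U)^{1/2}$. By (6), we have $L'_U-L_U=SZS$ with $\|Z\|\le1/2$, and by (2) we have $\|SQ'_US\|\le1$. Hence, for $k\ge1$,

$$\|E^k\|=\|Q'_USZ\,(SQ'_USZ)^{k-1}S\|\le m^{O(1)}2^{-k}.$$

The same bound controls the propagation of rounding errors. For polynomially bounded $b$, we thus reach error at most $1/4$ in $O(\log m)$ steps with $O(\log m)$-bit numbers.

*Further bits.* We keep the residuals as exact integers, as in [Wan, 2006]. Let $b_0=\lambda Y$. Use the iteration and rounding to find an integer vector $z_k$ with $\|z_k-2T_U^{-1}b_k\|_\infty\le1$, and set $b_{k+1}=2b_k-T_Uz_k$. Then $\|T_U^{-1}b_{k+1}\|_\infty\le1$, so the vectors stay polynomially bounded. By induction,

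$$r_U=\sum_{k<t}2^{-k-1}z_k+2^{-t}T_U^{-1}b_t .$$

Running $t$ rounds for all pairs together proves the theorem. □

**Proof of Theorem 3** The inputs lie in $\mathbb Z^s$, so that $f(x)=\langle z,x\rangle$ and $\|f\|=\|z\|$. Let $c_k^{\mathrm T}$ be the $k$th row of $C$, and put

$$a_k=Nc_k,\qquad b_k=c_k-2Ne_k,\qquad R=I-D_{ij}C/N.$$

Expanding the squares and using $\sigma_k^2=\sigma_k$ gives

$$N^3\|Rz\|^2=N^3\|z\|^2+\sum_k\sigma_k(i,j)\langle a_k,z\rangle\langle b_k,z\rangle. \tag{8}$$

We make the quadratic part of the hold-out objective a multiple of (8).

*The examples.* Let $h=s\lceil\log_2s\rceil^2$ and $\nu=2s+2h$. Let $\mu=2$ in the bipartite and split cases and $\mu=2+2\nu$ in the co-bipartite case. Set $\lambda=\mu$.

There are $2n+1$ *outer* examples. Each $u_i$ has input $\mu e_s$ and label 1. Each $v_j$, and one further example $o$, has input 0 and label 0. We join every $u_i$ to every $v_j$.

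There are $\nu$ *inner* examples, of the following kinds.

- A gate $k$ whose switch depends on $i$, or is constant, has two examples with inputs $\mu(e_s+a_k\pm b_k)$ and label 1. The one with the plus sign is joined to the $u_i$ for which $\sigma_k=0$, and the other to the $u_i$ for which $\sigma_k=1$.
- Every other gate has two examples with inputs $\mu(a_k\pm b_k)$ and label 0, joined to the $v_j$ by the same rule.
- For $1\le\ell\le h$, two *correction* examples $(\psi_\ell,\theta_\ell)$ and $(-\psi_\ell,-\theta_\ell)$, chosen below, are joined to $o$.

This graph is bipartite. One side consists of $o$, the $u_i$, and the inner examples of the second kind. To make it split, add all edges among the outer examples. To make it co-bipartite, also add all edges among the inner examples.

*The objective.* Hold out $\{u_i,v_j\}$. Exactly one edge at the two examples of gate $k$ is deleted, and its cost is

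$$\mu^2\langle a_k+b_k,z\rangle^2-4\mu^2\sigma_k(i,j)\langle a_k,z\rangle\langle b_k,z\rangle .$$

By symmetry, the cost of the remaining edges among outer examples does not depend on $(i,j)$.

The two examples of a correction pair have opposite residuals $\pm(\theta_\ell-\langle\psi_\ell,z\rangle)$, and $o$ has residual zero. If the inner clique is present, its cost is $\nu\sum r^2-(\sum r)^2$, where $r$ runs over the inner residuals. The correction pairs cancel in $\sum r$. In all three cases, a correction pair therefore contributes $\mu(\theta_\ell-\langle\psi_\ell,z\rangle)^2$.

Up to an additive constant, the objective (1) is now

$$4\mu^2\sum_k\sigma_k(i,j)\langle a_k,z\rangle\langle b_k,z\rangle+\mu^2z^{\mathrm T}Gz-2\mu\langle g,z\rangle+\mu\sum_\ell(\theta_\ell-\langle\psi_\ell,z\rangle)^2+\mu\|z\|^2. \tag{9}$$

The terms containing $G$ and $g$ collect signed squares of the form $(\alpha-\mu\langle\phi,z\rangle)^2$ with integer $\alpha$ and $\phi$. Thus $G$ is a symmetric integer matrix and $g$ is an integer vector. Neither depends on $(i,j)$ or on the choice of the corrections. Since $a_k$ and $b_k$ have entries $O(N)$, the entries of $G$ are $O(m^2N^2)$ and those of $g$ are $O(m^2N)$. Only $O(s)$ distinct squares occur, so both can be computed in $\tilde O(s^3)$ bit operations.

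*The corrections.* Take $\theta_1=1$ and $\psi_1=e_1-g$, and take $\theta_\ell=0$ for $\ell>1$. The linear part of (9) becomes $-2\mu z_1$. Let

$$M=-(\mu G+I+\psi_1\psi_1^{\mathrm T}),\qquad \beta=s^{15},\qquad c=4\mu N^3=4\mu\beta^4 .$$

The entries of $M$ are $O(m^4N^2)$, which for large $s$ is at most $s^5N^2/2=\beta^3/2$. Lemma 3 expresses $cI+M$ using $O(s\log s)<h$ vectors. We take these, padded with zero vectors, as $\psi_2,\dots,\psi_h$. Their entries are at most $\sqrt{2c}=s^{O(1)}$ in absolute value.

By (8), the objective (9) equals $4\mu^2N^3\|Rz\|^2-2\mu z_1$ plus a constant. The matrix $R$ is unit lower triangular, so $z_1=(Rz)_1$ and the unique minimizer is $z=R^{-1}e_1/(4\mu N^3)$. The two predictions are $\mu z_s$ and 0, which proves (4). Forming the kernel matrix takes a further $\tilde O(s^3)$ bit operations. □

**Proof of Theorem 4** Let $A$ be the adjacency matrix of the graph to be searched. Both circuits below contain six layers of $n$ gates, indexed by the vertices $k$. Gates outside these layers are always on, and arcs have weight 1 unless stated otherwise.

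(a) The source feeds every gate of layer 1. The five weight matrices between consecutive layers are $A,\ \vec1\vec1^{\mathrm T},\ I,\ A,\ I$. The switches of gate $k$ in the six layers are

$$[k=i],\quad [k=j],\quad A_{ik},\quad A_{jk},\quad A_{ik},\quad A_{jk}.$$

Every gate of layer 6 feeds the output with weight $-2$. A separate path of length 7 also joins the source to the output. Then

$$P_{ij}(\eta)=\eta^7(1-2A_{ij}n_{ij}),$$

where $n_{ij}$ is the number of ordered adjacent pairs of common neighbors of $i$ and $j$.

Apply Theorem 3 with a bipartite graph. The difference of the predictions for $u_i$ and $v_j$ has absolute value at least $1/(4N^{10})$. It is negative exactly when $\{i,j\}$ is an edge of a 4-clique. The only other edges with unequal labels are the two joining $o$ to the first correction pair.

The ranking error is therefore at most 2 if there is no 4-clique, and at least 12 otherwise. This remains true if every prediction is changed by less than $1/(8N^{10})=m^{-O(1)}$. Since $m=\tilde O(n)$ and the construction costs $\tilde O(n^3)$, part (a) follows.

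(b) Fix a group of vertices $k_1,\dots,k_q$. The circuit has an entry chain $\alpha_1\to\dots\to\alpha_q$ and an exit chain $\zeta_1\to\dots\to\zeta_q$. Its source is $\alpha_1$ and its output is $\zeta_q$.

The gate $\alpha_a$ feeds gate $k$ of layer 1 with weight $A_{kk_a}$. The matrices between the layers are $I,A,I,A,I$. Gate $k$ is switched by $A_{ik}$ in odd layers and by $A_{jk}$ in even layers. Gate $k_b$ of layer 6 feeds $\zeta_b$.

Let $\Pi_{ij}$ be the diagonal indicator matrix of the common neighbors of $i$ and $j$. A path that leaves the entry chain at $\alpha_a$ and joins the exit chain at $\zeta_b$ has length $(a-1)+7+(q-b)$. Hence

$$P_{ij}(\eta)=\sum_{a,b=1}^q\big((\Pi_{ij}A)^3\big)_{k_bk_a}\,\eta^{\,q+6+a-b}.$$

The coefficient of $\eta^{q+6}$ collects the terms with $a=b$. It is positive exactly when the common neighbors contain a triangle through a vertex of the group. When $A_{ij}=1$, such a triangle forms a 5-clique with $i$ and $j$.

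All coefficients are integers between 0 and $n^3<N$. By (4), they are the base-$N$ digits of the integer

$$N^{2q+5}P_{ij}(1/N)=4N^{2q+8}f_{\overline U}(x_{u_i}).$$

This integer is recovered by rounding from $O(q\log n)$ bits of the prediction. Extracting the digit costs $\tilde O(q^2)$ bit operations per pair.

Given an exact algorithm, take $q=n$. One instance then decides the problem, with $\tilde O(n^4)$ additional operations.

Given an algorithm for $t=\lceil m^\gamma\rceil$ bits, divide the vertices into $\tilde O(n^{1-\gamma})$ groups of size at most $\lceil n^\gamma/\log^2n\rceil$. For large $n$, the $t$ bits suffice. Each group costs $\tilde O(n^{4-\delta+\gamma}+n^3+n^{2+2\gamma})=\tilde O(n^{4-\delta+\gamma})$, so the total is $\tilde O(n^{5-\delta})$. If the algorithm is randomized, we repeat each decision $O(\log n)$ times and take the majority. □

**Proof of Theorem 5** By [Bousquet et al., 2015, Theorem 3.3], a hereditary class of infinite VC-dimension contains all bipartite, all split or all co-bipartite graphs. Part (b) therefore follows from Theorem 4(b).

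For (a), we use the packing theorem of [Haussler, 1995]: a family of subsets of an $m$-element set with VC-dimension at most $d$ and pairwise Hamming distances at least $\rho$, where $1\le\rho\le m$, has $O((m/\rho)^d)$ members. Choose greedily a maximal such family of closed neighborhoods, and assign each vertex to a nearest member. In $\tilde O(m^3)$ time, this gives $O((m/\rho)^d)$ clusters, within each of which $d_H(w_i,w_j)\le2\rho+2$.

A minimum spanning tree thus has $O((m/\rho)^d)$ edges longer than $2\rho+2$. Summing over $\rho$ recovers a bound of the type proved by [Chazelle and Welzl, 1989],

$$\Delta=O\Big(m+\sum_{\rho=1}^m\min\{m,(m/\rho)^d\}\Big)=O(m^{2-1/d}).$$

Theorem 1 now gives the arithmetic bound.

For the bit bound, choose a random prime $p\in[m^5,2m^5]$. Each $\det T_U$ is a nonzero integer with $O(m\log m)$ bits, so only $O(m^3)$ primes in this range divide any of them. With probability $1-O(1/m)$, the prime $p$ divides none. It suffices to compute the predictions modulo $p^h$ for a large enough power of two $h=O(m)$. Rational reconstruction by Euclid's algorithm then costs $\tilde O(m^2)$ per pair.

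For every two clusters, possibly equal, fix a pair $V$ with one member in each, if there is one. Compute $[I\ W]^{\mathrm T}Q_V[I\ W]$ and $[I\ W]^{\mathrm T}r_V$ modulo $p^h$. With fast integer multiplication, this costs $\tilde O(m^4)$ bit operations.

For any other pair $U$ from the same clusters, Lemma 1 applies with $O(\rho)$ columns of $[I\ W]$. The second equation in (5) is then a linear system of order $O(\rho)$, whose determinant is a unit modulo $p$. Since $H$ has $O(\rho)$ nonzero entries, the system can be formed in $\tilde O(\rho^2m)$ bit operations.

Invert its matrix modulo $p$, at cost $\tilde O(\rho^3)$. To solve a system modulo $p^{2k}$, solve it modulo $p^k$, divide the residual by $p^k$, and solve modulo $p^k$ again. Each of the $O(\log m)$ levels of this recursion costs $\tilde O(\rho^2m)$.

The total over all pairs is

$$\tilde O\big((m/\rho)^{2d}m^4+m^3\rho^2\big).$$

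Taking $\rho=\lceil m^{1-1/(2d+2)}\rceil$ gives $\tilde O(m^{5-1/(d+1)})$. □
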